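\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tth}{\tilde{\theta}}

\title{Locating perturbed generalized singular values by a triangular array, without regularity assumptions}
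\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a matrix pair $\{A,L\}$ is nonregular or nearly so, a tiny perturbation can destroy a generalized singular value whose first-order condition number is small. In this paper, we show that the first-order error bound still holds globally, up to a factor $3$, once the generalized singular values are enlarged to a triangular array. For a real pair whose stacked matrix has rank $r$, the array consists of $r(r+1)/2$ angles given by the roots of $r$ explicit polynomials. Let a second pair of the same size be at distance $\eps$ in the spectral norm, and let $x$ be one of its normalized nontrivial generalized singular vectors, with $\eps\|x\|<1$. We prove that the corresponding value lies, as an angle, within $3\eps\|x\|$ of an entry of the array. The bound does not depend on dimensions, ranks, gaps or the smallest singular value of either stacked matrix. The inclusion is one-sided, but the size of the array is optimal: no shorter list has this property for every pair, even with a larger constant. By contrast, truncating the stacked matrix can give an error of order $\sqrt{\eps}$ for every choice of rank. When bounds for $\eps$ and $\|x\|$ are known and the angle stays away from $0$ and $\pi/2$, we show that $2r-1$ numbers suffice. In the same setting, a random shift of the inner product used in the generalized Golub--Kahan bidiagonalization gives an error linear in $\eps$ with any prescribed probability less than one. All results are for exact arithmetic.
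\end{abstract}

\section{Introduction}\label{sec1}
The generalized singular value decomposition (GSVD) of Van Loan \cite{VanLoan} and of Paige and Saunders \cite{PaigeSaunders} diagonalizes two matrices with a common right factor. It exists for every pair with the same number of columns. The data of many applications, however, make the two matrices share a null space or an approximate one. This happens whenever the columns come from a redundant basis, as in the method of particular solutions \cite{Betcke}.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\calR(\cdot)$ is the range of a matrix, and $\preceq$ is the order of symmetric matrices. For $A\in\R^{m\times n}$ and $L\in\R^{p\times n}$, write
\[
 C=(A^{\top},L^{\top})^{\top},\qquad M=C^{\top}C,\qquad r=\mathrm{rank}(C)\geq1 .
\]
H.~Li \cite{HLi} showed that the nontrivial part of the GSVD is the singular value expansion of the maps $x\mapsto Ax$ and $x\mapsto Lx$ on $\calR(M)$, equipped with the inner product $x^{\top}Mx'$. We denote the first map by $\calA$ and use the GSVD in this normalization.

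\begin{theorem}[GSVD \cite{PaigeSaunders,HLi}]\label{thm:gsvd}
Let $c_1\geq\dots\geq c_r$ in $[0,1]$ be the singular values of $\calA$, zeros included, and let $s_i=(1-c_i^2)^{1/2}$. There is a matrix $X=(x_1,\dots,x_r)$ with columns in $\calR(M)$ such that
\[
 X^{\top}MX=I_r,\qquad A^{\top}Ax_i=c_i^2Mx_i .
\]
For the indices with $c_is_i>0$, there are orthonormal systems $\{p_{A,i}\}$ and $\{p_{L,i}\}$ such that
\begin{equation}\label{eq:gsvd}
 Ax_i=c_ip_{A,i},\qquad Lx_i=s_ip_{L,i},\qquad s_iA^{\top}p_{A,i}=c_iL^{\top}p_{L,i}.
\end{equation}
\end{theorem}

We represent the generalized singular value $c_i/s_i$ by its \emph{angle} $\theta_i=\arccos c_i\in[0,\pi/2]$. The usual chordal distance between two values is the sine of the distance between their angles. The pair is called regular if $r=n$. For a regular pair, a perturbation of $C$ of norm $\eps$ moves a simple angle $\theta_i\in(0,\pi/2)$ by at most $\eps\|x_i\|$ to first order. Thus $\|x_i\|$ is the condition number of $\theta_i$.

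This estimate fails completely near a nonregular pair. Let $c,s>0$ with $c^2+s^2=1$, and take
\begin{equation}\label{eq:ex0}
 A=(c,\ -\eps s),\quad L=(s,\ \eps c),\qquad\qquad \tA=(c,\ 0),\quad \tL=(s,\ 0).
\end{equation}
The pair $\{\tA,\tL\}$ has the angle $\arccos c$, and its vector has norm one. The pair $\{A,L\}$ is at distance $\eps$, and its angles are $0$ and $\pi/2$. It is natural to ask what noisy data still determine about the well-conditioned values of the exact pair, and how accurately.

The global perturbation bounds of Sun \cite{Sun}, Paige \cite{Paige} and R.-C.~Li \cite{RCLi} compare the column spaces of the two stacked matrices. In terms of $\eps$, they involve the product $\eps\|C^{\dagger}\|$, and they give no information once $\eps$ reaches the smallest nonzero singular value of $C$. The Crawford number plays the same role for definite pencils \cite{Stewart}. Mathias and C.-K.~Li \cite{MathiasLi} obtained bounds in terms of individual condition numbers. These contain a factor equal to the dimension, and they still require the perturbation to be smaller than the distance to singularity; see \cite[Fact 2.1]{ELN}.

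Two approaches go beyond that distance. The first is to discard the small singular values, as in the method of Fix and Heiberger \cite{FixHeiberger}. Epperly, Lin and Nakatsukasa \cite{ELN} analyzed such a truncation for the least eigenvalue of a noisy pencil, and Kirby \cite{Kirby} proved a one-sided bound for that eigenvalue which is linear in the noise. The second is probabilistic. Wilkinson \cite{Wilkinson} observed that most perturbations of a singular pencil leave its true eigenvalues almost in place. Lotz and Noferini \cite{LotzNoferini} quantified this for infinitesimal random perturbations, and randomization is used constructively in \cite{HMP,Shao}. We are not aware of a bound of first-order size for interior values that covers arbitrary pairs and adversarial perturbations of finite size.

In this paper, we prove such a bound. Let $e_j(\cdot)$ denote the sum of the principal minors of order $j$. The polynomial $e_j(A^{\top}A-tM)$ has $j$ roots $\cos^2\theta_{j,l}$ in $[0,1]$, for $1\leq j\leq r$. We call the multiset $\Theta(A,L)$ of the angles $\theta_{j,l}$ the \emph{generalized singular array}. Its last row consists of $\theta_1,\dots,\theta_r$. Our main result, Theorem~\ref{thm:main}, states that every component $(\tth_i,\tx_i)$ of every pair $\{\tA,\tL\}$ of the same size satisfies
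\begin{equation}\label{eq:intro}
 \dist\big(\tth_i,\Theta(A,L)\big)\leq 3\,\|\tC-C\|\,\|\tx_i\|,
\end{equation}
provided that $\|\tC-C\|\,\|\tx_i\|<1$. There is also a version with multiplicities. The array is defined without a noise level, a threshold or a rank decision. In \eqref{eq:ex0}, its first row comes from the root $(c^2+\eps^2s^2)/(1+\eps^2)$, which recovers the lost value.

The array may contain entries that approximate nothing, but its size cannot be reduced. For every $r$ and every constant in place of $3$, we exhibit a pair for which any list satisfying \eqref{eq:intro} has at least $r(r+1)/2$ elements. We also show that truncation cannot replace the array: a value with condition number at most $\sqrt2$ can be missed by $\sqrt{\eps}/12$ at every rank.

If bounds for the noise and for $\|\tx_i\|$ are known, shorter lists are available for angles away from $0$ and $\pi/2$. We give a deterministic list of at most $2r-1$ angles. We also give a probabilistic bound for the single regular pair obtained by replacing $M$ with $M+\tau I$ for a random $\tau$. The generalized Golub--Kahan bidiagonalization (\textsf{gGKB}) of \cite{HLi} applies to that pair with no pseudoinverse.

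The rest of the paper is arranged as follows. Section~\ref{sec2} introduces the array and a function that counts its entries. Section~\ref{sec3} proves the key lemma and a residual bound for symmetric pencils. Section~\ref{sec4} proves the main theorem, and Section~\ref{sec5} treats the case of a known noise level. Section~\ref{sec6} contains the examples that establish optimality, and Section~\ref{sec7} concludes.

\section{GSVD and the generalized singular array}\label{sec2}
We first collect some facts about the functions $e_j$, with $e_0=1$. The two lemmas below belong to G\aa rding's theory of hyperbolic polynomials and their derivatives \cite{Garding,Renegar}. We include the short proofs. Recall that $e_j(H)$ is also the $j$-th elementary symmetric function of the eigenvalues of $H$.

\begin{lemma}\label{lem:half}
Let $g_0=1,g_1,\dots,g_d$ be the elementary symmetric functions of $\mu_1,\dots,\mu_d\in\mathbb{C}$. If all $\im\mu_l>0$, then all $g_j\neq0$. If all $\im\mu_l\geq0$, then $\im(g_j\overline{g_{j-1}})\geq0$ for $1\leq j\leq d$.
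\end{lemma}
\begin{proof}
Suppose that all $\im\mu_l>0$, and let $h$ be the derivative of order $d-j$ of $\prod_l(z+\mu_l)$. By the Gauss--Lucas theorem, the roots $\zeta_l$ of $h$ lie in the open lower half-plane. Hence $h(0)=(d-j)!\,g_j\neq0$, and
\[
 (d-j+1)\,g_{j-1}/g_j=h'(0)/h(0)=-\textstyle\sum_l1/\zeta_l
\]
has negative imaginary part. Thus $\im(g_j\overline{g_{j-1}})>0$. The closed case follows by continuity.
\end{proof}

Call a real symmetric matrix $H$ of order $r$ \emph{generic} if $e_j(H)\neq0$ for $1\leq j\leq r$. For any such matrix, generic or not, $H+\sigma I$ is generic for all sufficiently small $\sigma>0$.

\begin{lemma}\label{lem:count}
Let $H$ and $S$ be real symmetric of order $r$, with $S\succ0$. Then $t\mapsto e_j(H-tS)$ has degree $j$ and only real roots. If $H$ is generic, the number $\nu_j(H)$ of positive roots, counted with multiplicity, does not depend on $S$. On generic matrices, $\nu_j$ has the following properties:
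\begin{enumerate}
\item[(i)] it is locally constant and invariant under positive scaling;
\item[(ii)] the sign of $e_j(H)$ is $(-1)^{j-\nu_j(H)}$;
\item[(iii)] $H\preceq H'$ implies $\nu_j(H)\leq\nu_j(H')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The leading coefficient is $(-1)^je_j(S)\neq0$. If $\im t<0$, the numerical range of $H-tS$ lies in the open upper half-plane, and so do its eigenvalues. Then $e_j(H-tS)\neq0$ by Lemma~\ref{lem:half}. By conjugation, all roots $t_l$ are real, and
\[
 e_j(H-tS)=e_j(S)\textstyle\prod_{l=1}^j(t_l-t).
\]
This gives (ii). The roots depend continuously on $(H,S)$ and are nonzero for generic $H$. Since the positive definite cone is connected, $\nu_j(H)$ is independent of $S$, and (i) follows. For (iii), by (i) we may assume that $S=H'-H\succ0$. Then $H'-tS=H-(t-1)S$, so the roots for $H'$ exceed those for $H$ by one.
\end{proof}

Let $\Lambda(H,S)$ be the multiset of the $r(r+1)/2$ roots of $e_j(H-tS)$, $1\leq j\leq r$, and put $N(H)=\sum_{j=1}^r\nu_j(H)$. If $a<b$ are not in $\Lambda(H,S)$, then Lemma~\ref{lem:count} gives
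\begin{equation}\label{eq:count}
 \#\big(\Lambda(H,S)\cap(a,b)\big)=N(H-aS)-N(H-bS).
\end{equation}

We now return to the pair $\{A,L\}$. A symmetric matrix of the form $C^{\top}DC$ vanishes on the null space of $M$. From here on we identify it with its restriction to $\calR(M)$, written as an $r\times r$ matrix in a Euclidean orthonormal basis. This does not change $e_j$, and it makes $M$ positive definite. Define
\[
 \varphi_j(t)=e_j(A^{\top}A-tM),\qquad 1\leq j\leq r .
\]

\begin{proposition}\label{prop:array}
Let $G=(X^{\top}X)^{-1}$, with $X$ as in Theorem~\ref{thm:gsvd}. Then
\begin{equation}\label{eq:phi}
 \varphi_j(t)=\sum_{|J|=j}\det(G_{JJ})\prod_{i\in J}(c_i^2-t).
\end{equation}
All $j$ roots of $\varphi_j$ lie in $[0,1]$, and the roots of $\varphi_r$ are $c_1^2,\dots,c_r^2$.
\end{proposition}
\begin{proof}
On $\calR(M)$ we have $A^{\top}A-tM=X^{-\top}DX^{-1}$ with $D=\diag(c_i^2-t)$. This matrix is similar to $DG$, whose principal minors give \eqref{eq:phi}. The roots are real by Lemma~\ref{lem:count}. They lie in $[0,1]$ because all $\det(G_{JJ})$ are positive.
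\end{proof}

Therefore the array
\[
 \Theta(A,L)=\{\theta_{j,l}\in[0,\pi/2]:\ 1\leq l\leq j\leq r\},\qquad \varphi_j(t)=e_j(M)\prod_{l=1}^j(\cos^2\theta_{j,l}-t),
\]
is well defined. By \eqref{eq:phi}, it is determined by the singular values of $\calA$ and the Euclidean Gram matrix of its right singular vectors. Expanding in the original coordinates gives a second description. The polynomial $\varphi_j/e_j(M)$ is the average of $\prod_i(c_i^2-t)$ over the subpairs formed by $j$ columns, drawn by volume sampling \cite{DR}.

\section{Locating eigenvalues by rank-one steps}\label{sec3}
This section concerns general symmetric matrices of order $r$. We first show that a certain kind of rank-one increase forces $N$ to grow. Then we apply this to residual bounds.

\subsection{Rank-one steps}
Let $\eta>0$. We call an ordered pair $(H_-,H_+)$ of real symmetric matrices an \emph{$\eta$-step} if $H_+-H_-$ is positive semidefinite of rank at most one and
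\begin{equation}\label{eq:step}
 \re\frac{\det(H_+-\ii\eta I)}{\det(H_--\ii\eta I)}<0 .
\end{equation}
The next lemma is the key to the paper. Its hypothesis involves a scale $\eta$, and its conclusion does not.

\begin{lemma}\label{lem:key}
If $(H_-,H_+)$ is an $\eta$-step, then $e_j(H_-)\,e_j(H_+)\leq0$ for some $1\leq j\leq r$.
\end{lemma}
\begin{proof}
Suppose that all these products are positive. Put
\[
 d_\pm=\det(H_\pm-\ii\eta I),\qquad \zeta=\frac{d_-}{d_--d_+},\qquad \widehat H=(1-\zeta)H_-+\zeta H_+ .
\]
Minors are affine functions along a direction of rank one. Hence
\[
 \det(\widehat H-\ii\eta I)=(1-\zeta)d_-+\zeta d_+=0,\qquad
 e_j(\widehat H)=(1-\zeta)e_j(H_-)+\zeta e_j(H_+).
\]
So $\ii\eta$ is an eigenvalue of $\widehat H$. The imaginary part of $\widehat H$ is $(\im\zeta)(H_+-H_-)$. It follows that $\im\zeta>0$, and that all eigenvalues of $\widehat H$ lie in the closed upper half-plane.

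By \eqref{eq:step}, the number $\zeta/(1-\zeta)=-d_-/d_+$ has positive real part. The nonzero nonnegative combinations of $\zeta$ and $1-\zeta$ therefore form a sector
\[
 \Gamma=\{z\neq0:\ \alpha\leq\arg z\leq\beta\},\qquad \beta-\alpha<\pi/2 .
\]
This sector contains $1$, and our assumption gives $e_j(\widehat H)\in\Gamma\cup(-\Gamma)$ for all $j$. The sector $\Omega=\{z\neq0:\ \beta<\arg z<\alpha+\pi\}$ is closed under addition and disjoint from $\Gamma\cup(-\Gamma)$. Moreover, $\ii\Gamma\subset\Omega$.

Let $g_j$ be the elementary symmetric functions of the other $r-1$ eigenvalues of $\widehat H$, with $g_0=1$ and $g_r=0$. Then
\[
 e_j(\widehat H)=g_j+\ii\eta\,g_{j-1},\qquad 1\leq j\leq r .
\]
We claim that $g_j\in\Gamma\cup(-\Gamma)$ for $0\leq j\leq r$. This is true for $j=0$. Assume that it holds for $j-1$. After changing the signs of $g_{j-1}$, $g_j$ and $e_j(\widehat H)$ if necessary, we have $g_{j-1}\in\Gamma$, and so $\ii\eta g_{j-1}\in\Omega$. By Lemma~\ref{lem:half}, either $g_j=0$ or $\arg g_j\in[\alpha,\beta+\pi]$. Thus $g_j\in\Gamma\cup(-\Gamma)\cup\Omega\cup\{0\}$. If $g_j\in\Omega\cup\{0\}$, then $e_j(\widehat H)\in\Omega$, which is impossible. This proves the claim, and the claim contradicts $g_r=0$.
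\end{proof}

A \emph{chain of $k$ steps from $H'$ to $H''$} is a sequence
\[
 H'\preceq H_{1,-}\preceq H_{1,+}\preceq H_{2,-}\preceq\dots\preceq H_{k,+}\preceq H''
\]
in which each $(H_{i,-},H_{i,+})$ is an $\eta_i$-step for some $\eta_i>0$.

\begin{lemma}\label{lem:chain}
If $H'$ and $H''$ are generic and are joined by a chain of $k$ steps, then $N(H'')-N(H')\geq k$.
\end{lemma}
\begin{proof}
Add $\sigma I$ to all matrices of the chain. For small $\sigma>0$, they become generic, the strict inequalities \eqref{eq:step} persist, and $N(H')$ and $N(H'')$ are unchanged. By Lemma~\ref{lem:count}(iii), no $\nu_j$ decreases along the chain. By Lemmas~\ref{lem:key} and~\ref{lem:count}(ii), some $\nu_j$ changes parity in each step.
\end{proof}

To pass from counts to matchings we use Hall's marriage theorem in the following form.

\begin{lemma}\label{lem:hall}
Let $\Lambda$ be a finite multiset of real numbers, and let $J_1,\dots,J_k$ be compact intervals. Suppose that, whenever the union of $q$ of the $J_i$ is an interval $[a_0,b_0]$, there are open intervals $(a,b)\supset[a_0,b_0]$ with $a,b$ arbitrarily close to $a_0,b_0$ that contain at least $q$ elements of $\Lambda$. Then there are distinct elements $\mu_i$ of the multiset $\Lambda$ with $\mu_i\in J_i$.
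\end{lemma}
\begin{proof}
Since $\Lambda$ is finite, $[a_0,b_0]$ itself contains at least $q$ elements. Applying this to each connected component of the union of a subfamily verifies Hall's condition.
\end{proof}

\subsection{A residual bound without the inverse}
For $S\succ0$ and $x^{\top}Sx=1$, the classical residual bound places an eigenvalue of $(H,S)$ within $\|S^{-1/2}(H-\lambda S)x\|$ of $\lambda$; see \cite[Ch.~15]{Parlett}, and \cite{ZH} for a related bound for the GSVD. If the spectrum is enlarged to $\Lambda(H,S)$, the factor $S^{-1/2}$ can be replaced by $2\|x\|$.

\begin{theorem}\label{thm:res}
Let $H$ and $S\succ0$ be real symmetric, let $x_1,\dots,x_k$ be any $S$-orthonormal vectors, and let $\lambda_1,\dots,\lambda_k\in\R$. Then there are distinct elements $\mu_1,\dots,\mu_k$ of the multiset $\Lambda(H,S)$ such that
\[
 |\lambda_i-\mu_i|\leq2\,\|(H-\lambda_iS)x_i\|\,\|x_i\|,\qquad 1\leq i\leq k .
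\]
\end{theorem}
\begin{proof}
Put $\delta_i=\|(H-\lambda_iS)x_i\|\,\|x_i\|$. By Lemma~\ref{lem:hall}, applied after relabeling to each subfamily, it suffices to treat the following situation. All intervals $[\lambda_i-2\delta_i,\lambda_i+2\delta_i]$ lie in $(a,b)$, with $a,b\notin\Lambda(H,S)$, and we must find $k$ elements in $(a,b)$.

Let $v_i=Sx_i$. Then $\sum_iv_iv_i^{\top}\preceq S$, $v_i^{\top}x_i=1$, and $v_l^{\top}x_i=0$ for $l\neq i$. Define
\[
 B_i=H-bS+(b-a)\sum_{l<i}v_lv_l^{\top}+(b-\lambda_i)v_iv_i^{\top},\qquad H_{i,\pm}=B_i\pm T_iv_iv_i^{\top},
\]
where $2\delta_i<T_i<\min\{\lambda_i-a,b-\lambda_i\}$. These matrices satisfy
\[
 H-bS\preceq H_{1,-}\preceq H_{1,+}\preceq\dots\preceq H_{k,+}\preceq H-aS,\qquad B_ix_i=(H-\lambda_iS)x_i .
\]
Let $f=v_i^{\top}(B_i-\ii\eta I)^{-1}v_i$. The quotient in \eqref{eq:step} for $(H_{i,-},H_{i,+})$ equals $(1+T_if)/(1-T_if)$, and its real part is negative exactly when $T_i|f|>1$. By the Cauchy--Schwarz inequality,
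\[
 \im f=\eta\,v_i^{\top}(B_i^2+\eta^2I)^{-1}v_i\geq\frac{\eta}{\|B_ix_i\|^2+\eta^2\|x_i\|^2}.
\]
The supremum of the right side over $\eta>0$ is $1/(2\delta_i)$, read as $\infty$ if $\delta_i=0$. It exceeds $1/T_i$, so each pair is a step. Lemma~\ref{lem:chain} and \eqref{eq:count} finish the proof.
\end{proof}

\begin{remark}
If $(\lambda,x)$ is a real eigenpair of $(H+\Delta H,S+\Delta S)$, then Theorem~\ref{thm:res} gives
\[
 \dist\big(\lambda,\Lambda(H,S)\big)\leq2\,(\|\Delta H\|+|\lambda|\,\|\Delta S\|)\,\frac{\|x\|^2}{x^{\top}Sx}.
\]
This is twice the first-order bound. It holds for perturbations of any size and for any condition number of $S\succ0$.
\end{remark}

\section{Perturbation of the generalized singular values}\label{sec4}
Let $\{\tA,\tL\}$ be a pair of the same size as $\{A,L\}$ and of any rank. We mark its GSVD quantities from Theorem~\ref{thm:gsvd} by a tilde. For a set $J$ of indices, $\tX_J$ denotes the matrix with columns $\tx_i$, $i\in J$.

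\begin{theorem}\label{thm:main}
Let $\eps=\|\tC-C\|$.
\begin{enumerate}
\item[(i)] If $\eps\|\tx_i\|<1$, then $\dist\big(\tth_i,\Theta(A,L)\big)\leq3\eps\|\tx_i\|$.
\item[(ii)] If $\eps\|\tX_J\|<1$, then there are distinct elements $\vartheta_i$, $i\in J$, of the multiset $\Theta(A,L)$ such that $|\tth_i-\vartheta_i|\leq5\eps\|\tX_J\|$ for all $i\in J$.
\end{enumerate}
\end{theorem}

Since $\tX_J=\tC^{\dagger}(\tC\tX_J)$ and $\tC\tX_J$ has orthonormal columns, $\|\tX_J\|\leq\|\tC^{\dagger}\|$. The left side can be smaller by any factor.

The theorem does not follow by applying Theorem~\ref{thm:res} to $(A^{\top}A,M)$. The residual there contains a term of size $\eps\|\tx_i\|$, which would produce $\|\tx_i\|^2$ in the bound. We remove that term by working in $\R^{m+p}$. For $0<\theta<\pi/2$, let
\[
 W(\theta)=\diag(-\cot\theta\;I_m,\ \tan\theta\;I_p).
\]
For an invertible symmetric $W$, let $H[W]=-C^{\top}W^{-1}C$, regarded as an $r\times r$ matrix. Put
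\begin{equation}\label{eq:H}
 H(\theta)=H[W(\theta)]=\tan\theta\;A^{\top}A-\cot\theta\;L^{\top}L=\frac{A^{\top}A-\cos^2\theta\;M}{\sin\theta\cos\theta}.
\end{equation}

Fix $0<a<b<\pi/2$, and let $\calW$ be the convex set of symmetric matrices $W$ with $W(a)\preceq W\preceq W(b)$. Each $W\in\calW$ is negative definite on $\R^m\oplus0$ and positive definite on $0\oplus\R^p$. Hence it is invertible, and $\det W$ has constant sign on $\calW$. Differentiating $-W^{-1}$ along segments shows that $W\mapsto H[W]$ preserves the order on $\calW$. We need two lemmas.

\begin{lemma}\label{lem:W}
Let $T>0$ and $W\pm Tuu^{\top}\in\calW$. Suppose that $Wz+Cx=0$ and $u^{\top}z=1$ for real vectors $z,x$. Put
\[
 H_\pm=H[W\pm Tuu^{\top}],\qquad g(\tau)=u^{\top}(W+\tau^{-1}CC^{\top})^{-1}u .
\]
Then $H(a)\preceq H_-\preceq H_+\preceq H(b)$, and there is a constant $\omega>0$ such that
\begin{equation}\label{eq:ratio}
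 \frac{\det(H_+-\tau I)}{\det(H_--\tau I)}=\omega\,\frac{1+Tg(\tau)}{1-Tg(\tau)} .
\end{equation}
The real rational function $g$ maps the open upper half-plane into itself, and
\begin{equation}\label{eq:img}
 \im g(\ii\eta)\geq\frac{\eta}{\|C^{\top}z\|^2+\eta^2\|x\|^2},\qquad \eta>0 .
\end{equation}
In particular, $(H_-,H_+)$ is an $\eta$-step if $T>\|C^{\top}z\|^2/\eta+\eta\|x\|^2$.
\end{lemma}
\begin{proof}
The order relations were shown above, and $H_+-H_-$ has rank at most one by the Sherman--Morrison formula. For $W'\in\calW$,
\[
 \det(H[W']-\tau I)=(-\tau)^r\,\frac{\det(W'+\tau^{-1}CC^{\top})}{\det W'} .
\]
Thus $W+\tau^{-1}CC^{\top}$ is invertible for nonreal $\tau$, and \eqref{eq:ratio} holds with $\omega=\det(W-Tuu^{\top})/\det(W+Tuu^{\top})$.

Let $\im\tau>0$ and $h=(W+\tau^{-1}CC^{\top})^{-1}u$. Since $u$ is real,
\[
 g(\tau)=h^{*}(W+\bar\tau^{-1}CC^{\top})h,\qquad \im g(\tau)=\frac{\im\tau}{|\tau|^2}\,\|C^{\top}h\|^2 .
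\]
On the other hand,
\[
 1=z^{\top}u=z^{\top}(W+\tau^{-1}CC^{\top})h=(\tau^{-1}C^{\top}z-x)^{\top}C^{\top}h .
\]
So $C^{\top}h\neq0$. For $\tau=\ii\eta$, the Cauchy--Schwarz inequality gives $1\leq(\|C^{\top}z\|^2/\eta^2+\|x\|^2)\|C^{\top}h\|^2$, which is \eqref{eq:img}. Finally, \eqref{eq:ratio} has negative real part when $T|g(\tau)|>1$.
\end{proof}

\begin{lemma}\label{lem:build}
Let $\eps,R>0$, $\delta=\eps R$ and $\eta=\eps/R$. Suppose that $\|\tC-C\|\leq\eps$, $\|\tX_J\|\leq R$, and $a+w\leq\tth_i\leq b-w$ for all $i\in J$. Let $k=|J|$.
\begin{enumerate}
\item[(i)] If $k=1$ and $w>\delta$, the hypotheses of Lemma~\ref{lem:W} can be satisfied with $T=w-\delta$, $\|C^{\top}z\|\leq\eps$ and $\|x\|\leq R$. If $w>3\delta$, the resulting pair is an $\eta$-step.
\item[(ii)] If $w\geq5\delta$, there is a chain of $k$ $\eta$-steps from $H(a)$ to $H(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
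Relabel so that $J=\{1,\dots,k\}$, and put $E=\tC-C$. The vectors
\[
 z_i=\begin{pmatrix}\tilde s_i\,\tilde p_{A,i}\\-\tilde c_i\,\tilde p_{L,i}\end{pmatrix}
\]
are orthonormal. By \eqref{eq:gsvd}, they satisfy $\tC^{\top}z_i=0$ and $W(\tth_i)z_i=-\tC\tx_i$. Let $Z=(z_1,\dots,z_k)$.

The planes spanned by $(\tilde p_{A,i}^{\top},0)^{\top}$ and $(0,\tilde p_{L,i}^{\top})^{\top}$ are mutually orthogonal and are invariant under every $W(\theta)$. Let $W_*$ act as $W(\tth_i)$ on the $i$-th plane, and as $W(\tth_1)$ on the orthogonal complement of all the planes. Since $W'(\theta)\succeq I$,
\[
 W(a)+wI\preceq W_*\preceq W(b)-wI .
\]
So every symmetric matrix within distance $w$ of $W_*$ belongs to $\calW$. Moreover,
\begin{equation}\label{eq:F}
 F:=W_*Z+C\tX_J=-E\tX_J,\qquad \|F\|\leq\delta,\qquad \|C^{\top}Z\|=\|E^{\top}Z\|\leq\eps .
\end{equation}

For (i), choose a symmetric $\Delta$ with $\Delta z_1=-F$ and $\|\Delta\|=\|F\|$. A multiple of a reflection will do. Take $W=W_*+\Delta$, $u=z=z_1$ and $x=\tx_1$. The last assertion follows from $\eps^2/\eta+\eta R^2=2\delta$.

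For (ii), put
\[
 B=Z^{\top}F,\qquad F_\perp=F-ZB,\qquad \Delta=-F_\perp Z^{\top}-ZF_\perp^{\top}.
\]
Since $Z^{\top}F_\perp=0$, we have $\|\Delta\|=\|F_\perp\|\leq\delta$ and $(W_*+\Delta)Z+C\tX_J=ZB$. Also $\|B\|\leq\delta$. Let $D_i$ be the diagonal $k\times k$ matrix with entries $4\delta$ before position $i$, zero in position $i$, and $-4\delta$ after it. Define
\[
 \widehat W_i=W_*+\Delta+ZD_iZ^{\top}.
\]
The matrices $\widehat W_i\pm4\delta z_iz_i^{\top}$ belong to $\calW$, and
\[
 \widehat W_i+4\delta z_iz_i^{\top}=\widehat W_{i+1}-4\delta z_{i+1}z_{i+1}^{\top}.
\]
It therefore suffices to find, for each $i$, one $\eta$-step between $H[\widehat W_i-4\delta z_iz_i^{\top}]$ and $H[\widehat W_i+4\delta z_iz_i^{\top}]$.

Deleting row and column $i$ from $B+D_i$ leaves a matrix whose singular values are at least $3\delta$. Hence there is $\xi\in\R^k$ with $\xi_i=1$ such that all entries of $(B+D_i)\xi$ except the $i$-th vanish, and the other entries of $\xi$ form a vector of norm at most $1/3$. Thus $\|\xi\|^2\leq10/9$. The $i$-th entry $\gamma$ of $(B+D_i)\xi$ satisfies $|\gamma|\leq\delta\|\xi\|<3\delta/2$. Take
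\[
 W=\widehat W_i-\gamma z_iz_i^{\top},\qquad u=z_i,\qquad z=Z\xi,\qquad x=\tX_J\xi,\qquad T=5\delta/2 .
\]
Then $u^{\top}z=1$ and $Wz+Cx=Z(B+D_i)\xi-\gamma z_i=0$. Since $|\gamma|+T<4\delta$, the matrices $W\pm Tuu^{\top}$ lie between $\widehat W_i-4\delta z_iz_i^{\top}$ and $\widehat W_i+4\delta z_iz_i^{\top}$. By \eqref{eq:F},
\[
 \|C^{\top}z\|^2/\eta+\eta\|x\|^2\leq2\delta\|\xi\|^2\leq20\delta/9<T .
\]
Lemma~\ref{lem:W} provides the required step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps=0$, the last row of the array gives the result. Let $\eps>0$, and put $J=\{i\}$ in part (i). Set $R=\|\tX_J\|$ and $\delta=\eps R<1$. Let $\kappa=3$ in part (i) and $\kappa=5$ in part (ii).

We apply Lemma~\ref{lem:hall} to the intervals $[\tth_i-\kappa\delta,\tth_i+\kappa\delta]$. Let $J'\subset J$ have $k$ elements, and suppose that its intervals lie in $(a,b)$, where $a,b\notin\Theta(A,L)\cup\{0,\pi/2\}$. Note that $\|\tX_{J'}\|\leq R$. We must show that $(a,b)$ contains at least $k$ entries of the array.

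Suppose first that $0<a<b<\pi/2$. By \eqref{eq:count}, \eqref{eq:H} and scaling invariance, the number of entries in $(a,b)$ is $N(H(b))-N(H(a))$. Lemma~\ref{lem:build} applies to $J'$ with some $w>\kappa\delta$, and Lemma~\ref{lem:chain} shows that this number is at least $k$.

In the remaining cases the last row suffices. For $y\neq0$ in $\R^{m+p}$, let $\psi(y)\in[0,\pi/2]$ be the angle between $y$ and $\R^m\oplus0$. Let $x=\tX_{J'}\xi$ with $\|\xi\|=1$. Then $\|\tC x\|=1$ and $\cos^2\psi(\tC x)=\sum_{i\in J'}\tilde c_i^2\xi_i^2$, so $\psi(\tC x)$ lies between the extreme $\tth_i$, $i\in J'$. Also $\|Cx-\tC x\|\leq\delta<1$. Thus $Cx\neq0$, and the angle between $Cx$ and $\tC x$ is at most $\arcsin\delta<\kappa\delta$. It follows that $r\geq k$ and $a<\psi(Cx)<b$.

If $a<0$ and $b<\pi/2$, we obtain $\|Ax\|>\cos b\,\|Cx\|$ on a $k$-dimensional subspace on which $C$ is injective. The minimax principle for $\calA$ then gives $k$ angles $\theta_i$ in $[0,b)$. The case $a>0$, $b>\pi/2$ follows by exchanging $A$ and $L$. If $a<0$ and $b>\pi/2$, all $r\geq k$ angles $\theta_i$ lie in $(a,b)$.
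\end{proof}

\begin{remark}
Suppose that $C$ is a noisy observation of $\tC$ with $\|\tC-C\|\leq\eps$. Noise usually makes $r$ large. We may first discard the singular values of $C$ that are at most $\eps$. The remaining matrix has rank at most $\mathrm{rank}(\tC)$ and is within $2\eps$ of $\tC$, so Theorem~\ref{thm:main} applies to its smaller array with twice the error bound.
\end{remark}

\section{Recovering the values when the noise level is known}\label{sec5}
The array serves all noise levels and all condition numbers at once. In this section we fix $\eps,R>0$ and look only for components with $\|\tx_i\|\leq R$ of pairs with $\|\tC-C\|\leq\eps$. As before, $\delta=\eps R$ and $\eta=\eps/R$.

\subsection{A list of linear size}
For a symmetric $r\times r$ matrix $H$ with eigenvalues $\mu_l$, let $\Phi(H)=\sum_l\arctan(\mu_l/\eta)$. With $H(\theta)$ as in \eqref{eq:H}, define
\[
 \Theta_\eta(A,L)=\{\theta\in(0,\pi/2):\ \Phi(H(\theta))\in\tfrac{\pi}{2}\mathbb{Z}\}.
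\]

\begin{theorem}\label{thm:short}
The set $\Theta_\eta(A,L)$ has at most $2r-1$ elements. Suppose that $\|\tC-C\|\leq\eps$, $\|\tX_J\|\leq R$, and $5\delta<\tth_i<\pi/2-5\delta$ for $i\in J$. Then there are distinct $\vartheta_i\in\Theta_\eta(A,L)$ with $|\tth_i-\vartheta_i|\leq5\delta$ for all $i\in J$.
\end{theorem}
\begin{proof}
We have $H'(\theta)\succeq M\succ0$. Hence $\Phi(H(\theta))$ is continuous and strictly increasing, with values in $(-r\pi/2,r\pi/2)$. This gives the bound on the size.

The function $\Phi$ is monotone, and $\det(H-\ii\eta I)$ is a positive multiple of $(-\ii)^re^{\ii\Phi(H)}$. By \eqref{eq:step}, every $\eta$-step increases $\Phi$ by more than $\pi/2$. Suppose that $(a,b)$, with $0<a<b<\pi/2$, contains $k$ of the intervals $[\tth_i-5\delta,\tth_i+5\delta]$. Lemma~\ref{lem:build}(ii) gives $\Phi(H(b))-\Phi(H(a))>k\pi/2$. So $(a,b)$ contains at least $k$ elements of the list, and Lemma~\ref{lem:hall} applies.
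\end{proof}

Each element can be found by bisection, with one symmetric eigenvalue problem per evaluation. The length of the list is optimal within a factor of two, because a pair can itself have $r$ well-separated, well-conditioned angles.

\subsection{A randomly shifted inner product for gGKB}
For large pairs, one would like a single operator to which a Krylov method can be applied. For $\tau>0$, let $L_\tau=(L^{\top},\sqrt{\tau}I_n)^{\top}$. The pair $\{A,L_\tau\}$ is regular. Its cosines are the singular values of $x\mapsto Ax$ on $\R^n$ with the inner product $x^{\top}(M+\tau I)x'$. The \textsf{gGKB} process of \cite{HLi} for this operator reads
\[
 \alpha_iv_i=(M+\tau I)^{-1}A^{\top}u_i-\beta_iv_{i-1},\qquad \beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i .
\]
Shifting the inner product is a familiar regularization; see the discussion in \cite{Kirby}. We show that a random shift gives an error linear in the noise. The averaging argument is the classical one for rank-one perturbations \cite{Loomis,SimonWolff}.

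\begin{theorem}\label{thm:random}
Let $\tau=\eta|\xi|$, where $\xi$ is a standard Cauchy random variable. Fix a pair with $\|\tC-C\|\leq\eps$ and a component with $\|\tx_i\|\leq R$, independently of $\xi$. If $\delta<w<\min\{\tth_i,\pi/2-\tth_i\}$, then
\[
 \mathbb{P}\big(\{A,L_\tau\}\text{ has no angle in }[\tth_i-w,\tth_i+w]\big)\leq\frac{4}{\pi\,\tilde c_i\tilde s_i}\cdot\frac{\delta}{w-\delta}.
\]
\end{theorem}
\begin{proof}
Let $a=\tth_i-w$, $b=\tth_i+w$ and $T=w-\delta$. Take $H_\pm$ and $g$ from Lemmas~\ref{lem:build}(i) and~\ref{lem:W}. By \eqref{eq:H}, $\theta$ is an angle of $\{A,L_\tau\}$ whenever $H(\theta)-\tau\cot\theta\;I$ is singular. With $\tau'=\tau\cot\tth_i$, we have
\[
 H(a)-\tau\cot a\;I\preceq H_--\tau'I\preceq H_+-\tau'I\preceq H(b)-\tau\cot b\;I .
\]
Suppose that $T|g(\tau')|>1$. Apart from finitely many values of $\tau'$, \eqref{eq:ratio} shows that the two middle matrices have determinants of opposite signs. The last matrix then has more positive eigenvalues than the first, so $[a,b]$ contains an angle of $\{A,L_\tau\}$.

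Put $\eta'=\eta\cot\tth_i$. The probability in question is therefore at most
\[
 \mathbb{P}\big(T|g(\eta'|\xi|)|\leq1\big)\leq2\,\mathbb{P}\big(T|g(\eta'\xi)|\leq1\big).
\]
For $\im\zeta>0$, let
\[
 \chi(\zeta)=\frac1\pi\int_{-1/T}^{1/T}\frac{\im\zeta}{|t-\zeta|^2}\,dt\leq\frac{2}{\pi T\im\zeta}.
\]
The function $\chi\circ g$ is bounded and harmonic in the upper half-plane. Except at finitely many real points, its boundary value is the indicator of $\{T|g|\leq1\}$. Poisson's formula at $\ii\eta'$ gives $\mathbb{P}(T|g(\eta'\xi)|\leq1)=\chi(g(\ii\eta'))$. Finally, \eqref{eq:img} yields
\[
 \im g(\ii\eta')\geq\frac{1}{\eps^2/\eta'+\eta'R^2}=\frac{1}{\delta(\tan\tth_i+\cot\tth_i)}=\frac{\tilde c_i\tilde s_i}{\delta}.
\]
Combining these estimates proves the theorem.
\end{proof}

The perturbation may be adversarial here, since only the shift is random. The condition number of the inner systems is at most $1+\|C\|^2/\tau$, whatever the rank of $C$. The theorem concerns the exact angles of $\{A,L_\tau\}$, and it does not bound the number of \textsf{gGKB} steps needed to compute them.

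\section{Examples and optimality}\label{sec6}
We give three exact examples. They concern the form of the bound, the size of the array, and the accuracy of truncation.

\paragraph*{Example 1}
Let $m=p=n=1$ and $C=\sigma(\cos\theta,\sin\theta)^{\top}$ with $\sigma>0$. The array is $\{\theta\}$. Let $\tC$ be the orthogonal projection of $C$ onto the direction with angle $\tth$. Then $\|\tC-C\|\,\|\tx_1\|=|\tan(\tth-\theta)|$. Hence the constant $3$ in Theorem~\ref{thm:main}(i) cannot be replaced by a number smaller than $1$.

\paragraph*{Example 2}
For a strongly graded pair, all $r(r+1)/2$ entries are needed.

\begin{theorem}\label{thm:size}
For every $r\geq1$ and $K\geq1$, there is a regular pair $\{A,L\}$ with $m=p=n=r$ that has the following property. If a set $\Lambda\subset\R$ satisfies
\[
 \dist(\tth_i,\Lambda)\leq K\,\|\tC-C\|\,\|\tx_i\|
\]
for all pairs $\{\tA,\tL\}$ and all components with $\|\tC-C\|\,\|\tx_i\|<1$, then $\Lambda$ has at least $r(r+1)/2$ elements.
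\end{theorem}
\begin{proof}
Choose a triangular array of $r(r+1)/2$ distinct numbers in $(0,1)$ whose consecutive rows interlace. By the converse of Cauchy's interlacing theorem \cite{FanPall}, a real symmetric matrix can be bordered so as to have any prescribed interlacing spectrum. Repeating this, we obtain a symmetric $P$ with $0\prec P\prec I$ whose leading $j\times j$ submatrix $P_j$ has the $j$-th row as its spectrum. For $0<h<1$, set
\[
 \Sigma=\diag(h,h^2,\dots,h^r),\qquad A=P^{1/2}\Sigma,\qquad L=(I-P)^{1/2}\Sigma .
\]
Then $C=Q\Sigma$, where $Q$ has orthonormal columns.

Let $\tC$ be obtained by setting the last $r-j$ columns of $C$ to zero, so that $\|\tC-C\|\leq h^{j+1}$. Each eigenpair $(\lambda,y)$ of $P_j$ with $\|y\|=1$ gives a component of $\tC$ with $\tilde c^2=\lambda$ and $\tx=\Sigma^{-1}(y^{\top},0)^{\top}$. Its vector has norm at most $h^{-j}$. Therefore each of the $r(r+1)/2$ distinct angles $\arccos\sqrt\lambda$ is within $Kh$ of $\Lambda$. These angles do not depend on $h$. If $2Kh$ is smaller than their least separation, no element of $\Lambda$ can serve two of them.
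\end{proof}

\paragraph*{Example 3}
The previous example suggests replacing the array by the angles of all truncated singular value decompositions of $C$. This list has the same size, but it loses half of the digits in the worst case. Truncation was known to fail for ill-conditioned eigenvalues \cite[(1.5)]{ELN}. The value below is well conditioned.

\begin{theorem}\label{thm:trunc}
For every $0<\eps<1/4$, there are two pairs with $m=p=n=4$ and $\|\tC-C\|\leq\eps$ such that:
\begin{enumerate}
\item[(i)] $\{\tA,\tL\}$ has the angle $\pi/4$, with a vector of norm at most $\sqrt2$;
\item[(ii)] for each $1\leq j\leq4$, every angle of the best rank-$j$ approximation of $C$ is at distance at least $\sqrt{\eps}/12$ from $\pi/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=\sqrt\eps$, $\Sigma=\diag(2,1,2h,h)$ and
\[
 P=\begin{pmatrix}h&h&0&-1\\h&0&h&0\\0&h&0&0\\-1&0&0&0\end{pmatrix},\qquad
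 A=\tfrac12(2I+P)^{1/2}\Sigma,\qquad L=\tfrac12(2I-P)^{1/2}\Sigma .
\]
The square roots exist because $\|P\|\leq1+2h<2$. With $D=\diag(I_4,-I_4)$, we have $M=\Sigma^2$ and $C^{\top}DC=\frac12\Sigma P\Sigma$.

The best rank-$j$ approximation of $C$ keeps its first $j$ columns. The numbers $\cos2\theta$ for its angles are the eigenvalues of $P_j/2$, where $P_j$ is the leading $j\times j$ submatrix of $P$. We have $P_1^{-1}=1/h$ and
\[
 P_2^{-1}=\frac1h\begin{pmatrix}0&1\\1&-1\end{pmatrix},\quad
 P_3^{-1}=\frac1h\begin{pmatrix}1&0&-1\\0&0&1\\-1&1&1\end{pmatrix},\quad
 P_4^{-1}=\begin{pmatrix}0&0&0&-1\\0&0&1/h&0\\0&1/h&0&1\\-1&0&1&-h\end{pmatrix}.
\]
All absolute row sums are at most $3/h$. Thus $2|\theta-\pi/4|\geq|\cos2\theta|\geq h/6$, which proves (ii).

For (i), let $x=(0,1,0,1)^{\top}/\sqrt{1+h^2}$, $y=Cx$ and $z=Dy$. Then $\|y\|=\|z\|=1$ and
\[
 C^{\top}z=\tfrac12\Sigma P\Sigma x=\frac{(0,0,h^2,0)^{\top}}{\sqrt{1+h^2}},\qquad z^{\top}y=x^{\top}C^{\top}z=0 .
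\]
Put $\tC=C-zz^{\top}C$. Then $\|\tC-C\|\leq h^2$, $\tC x=y$ and $\tC^{\top}D\tC x=\tC^{\top}z=0$. The last identity says that $\tA^{\top}\tA x=\tL^{\top}\tL x$. So $\pi/4$ is an angle of $\{\tA,\tL\}$, and the orthogonal projection of $x$ onto $\calR(\tC^{\top})$ is a normalized vector for it. Its norm is at most $\|x\|\leq\sqrt2$.
\end{proof}

For the same data, Theorem~\ref{thm:main} places an entry of $\Theta(A,L)$ within $3\sqrt2\,\eps$ of $\pi/4$.

\section{Conclusion and outlook}\label{sec7}
We have attached to every real matrix pair a triangular array of $r(r+1)/2$ angles that extends its generalized singular values. We have shown that: (1) every component of a pair at distance $\eps$ with $\eps\|\tx_i\|<1$ has its angle within $3\eps\|\tx_i\|$ of the array, with no regularity assumption; (2) in the worst case, no shorter list has this property, and neither do the angles of all truncations together; (3) with known bounds for the noise and the condition number, and for angles away from $0$ and $\pi/2$, a list of $2r-1$ angles gives an error linear in the noise, as does one randomly shifted pair with a prescribed probability.

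Several questions remain. The results locate values and say nothing about the recovery of the vectors. They do not identify which entries of the array are spurious, and we have not analyzed the computation of the array in floating-point arithmetic. We also do not know whether $\|\tX_J\|$ in Theorem~\ref{thm:main}(ii) can be replaced by the individual norms $\|\tx_i\|$, as is possible in Theorem~\ref{thm:res}.

\end{document}
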